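# Minimax estimation of the stationary density of damping Hamiltonian systems over all sampling designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary, exponentially β-mixing damping Hamiltonian system with one degree of freedom. Its force has moments of all orders, and its stationary density is bounded, with Nikol'ski smoothness $a_1>0$ in position and $a_2>1$ in velocity. The system is measured without noise at $n$ freely chosen times. We determine the minimax mean integrated squared error (MISE) up to constants. If $a_2\le 2a_1$, no design improves on the rate of an independent sample. If $a_2>2a_1$, the minimax rate is $(\log^3 n/n)^{2a_2/(2a_2+3)}$ for times fixed in advance and $(\log^2 n/n)^{2a_2/(2a_2+3)}$ for times chosen sequentially, and every regular grid loses a power of $n$. The lower bounds hold when both coordinates are observed. They are attained from positions alone, adaptively in the smoothness.

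**Keywords:** hypoelliptic diffusion, minimax lower bound, partial observations, sampling design.

**AMS Subject Classification:** 62M05, 62G07, 62C20, 62L05.

## 1. Introduction

Let $Z_t=(X_t,Y_t)$ be the position and velocity of a particle governed by

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t+F(Z_t)\,dt,\qquad F(x,y)=-c(x,y)y-D'(x).\tag{1}$$

The damping $c$ and the potential $D$ are unknown. We ask how well the stationary density $p$ can be estimated from $n$ measurements.

Kernel estimators of $p$ based on a grid of step $\delta$ were studied by Cattiaux et al. [2014]. Comte, Prieur and Samson [2017] bounded their MISE and made them adaptive. Let $\bar a$ be the harmonic mean of the smoothness indices $a_1,a_2$. The best rate in the latter paper is $n^{-\bar a/(\bar a+1)}$, obtained on compact sets from both coordinates. The authors point out that it is the minimax rate for independent data. From positions alone they obtain $(n\delta)^{-\bar a/(\bar a+1)}$, for steps polynomially smaller than $n^{-1/2}$. Their simulations show that, for fixed $n$, a smaller step does not always help.

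We find how far these rates can be improved when both the estimator and the observation times are free. Under the assumptions of Section 2, which include $a_2>1$, the minimax MISE is of order

$$\psi_n=\begin{cases}n^{-\bar a/(\bar a+1)}&\text{if }a_2\le 2a_1,\\[4pt] \left(\dfrac{\log^\nu n}{n}\right)^{2a_2/(2a_2+3)}&\text{if }a_2>2a_1,\end{cases}\qquad \nu=\begin{cases}3&\text{for fixed designs,}\\2&\text{for sequential designs.}\end{cases}\tag{2}$$

The exponent $\bar a/(\bar a+1)$ is therefore optimal exactly when $a_2\le2a_1$. Beyond this threshold, smoothness in position no longer affects the rate. For $a=(1,6)$, an independent sample gives $n^{-12/19}$, whereas $n$ positions of a single trajectory give $n^{-4/5}$ up to logarithms.

The closest lower bounds for (1) are those of Delattre, Gloter and Yoshida [2022], for pointwise risk and a continuous record. The threshold $a_2=2a_1$ already appears there, and we borrow their device of prescribing the density and solving for the damping. Dexheimer and Strauch [2022] give sup-norm upper bounds for continuous records. These results depend on the length of the record, and give no lower bound in terms of $n$ when the horizon is free.

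For discretely observed elliptic diffusions, Amorino and Gloter [2022a] obtain the i.i.d. rate as an upper bound on coarse grids. In [2022b] they prove a matching lower bound in dimension one, by perturbing the diffusion coefficient and writing the score as a conditional expectation, in the spirit of Gobet [2001]. Their argument uses local times, and they leave higher dimensions open. We also use such a representation of the score, but here $\sigma$ is known, the process is planar and degenerate, and the gaps are arbitrary. For sampling schemes in kernel estimation, see Bosq [1997] and Blanke and Pumo [2003]. Our estimator uses a control variate, a familiar tool for Markov chains (see Dellaportas and Kontoyiannis [2012]). Ours is built from free transport, so it requires no knowledge of the dynamics.

Section 2 gives the assumptions. Section 3 states the lower bounds, for complete observations. Section 4 constructs estimators that attain them from partial observations. The proofs are in Section 5.

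## 2. Assumptions and probabilistic tools

### 2.1. Assumptions on equation (1)

The constant $\sigma>0$ is fixed. As in Comte et al. [2017], $D$ is smooth and bounded below, $D$ and $D'$ grow at most polynomially, and $\liminf_{|x|\to\infty}\operatorname{sgn}(x)D'(x)>0$. The damping is smooth and bounded, and exceeds a positive constant for large $|x|$. The process is stationary, with β-mixing coefficients $\beta(t)$.

We write $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\lfloor s\rfloor$ for the largest integer strictly below $s$.

**Definition 1.** For $a_1>0$, $a_2>1$ and $M\ge1$, the class $\Sigma(a,M)$ consists of the systems above such that:

- **(A1)** $\beta(t)\le Me^{-t/M}$ for all $t\geq 0$.
- **(A2)** $\mathbb E|F(Z_0)|^k\le(Mk)^{Mk}$ for all $k\ge1$.
- **(A3)** $\|p\|_\infty\le M$, and for all $u\in\mathbb R$,
$$\|\partial_x^{\lfloor a_1\rfloor}p(\cdot+u,\cdot)-\partial_x^{\lfloor a_1\rfloor}p\|\le M|u|^{a_1-\lfloor a_1\rfloor},$$
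together with the analogous inequality in $y$ with index $a_2$.

### 2.2. Designs

A *design* is a sequence $0=t_1<\dots<t_n$, with gaps $\Delta_i=t_{i+1}-t_i$. We observe $Z_{t_i}$ in the complete case and $X_{t_i}$ in the partial case. The design is *fixed* if the gaps are deterministic. It is *sequential* if each $\Delta_i$ is a measurable function of the first $i$ observations. Nothing is seen between observation times, and the size of the gaps is unrestricted.

Throughout, $\Lambda=\log n$, and a *dyadic* number is an integer power of 2. The constant $C$ may change from line to line, and never depends on $n$ or on the design.

### 2.3. Two bounds on the velocity

By (A2) and stationarity, for $t\le1$ and $k\ge2$,

$$\mathbb E\sup_{s\le t}|Y_s-Y_0|^k\le C_kt^{k/2}.\tag{3}$$

Next, let $\phi\ge0$ be continuous with compact support. Itô's formula for a second primitive of $\phi$, together with stationarity, gives $\frac{\sigma^2}2\mathbb E\phi(Y_0)\le\mathbb E|F(Z_0)|\int\phi$. Thus $Y_0$ has a uniformly bounded density, and

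$$\mathbb E|Y_0|^{-1/2}\le C,\qquad \mathbb E\frac1{|Y_0|\vee h}\le C\Lambda\quad\text{for }h\ge1/n.\tag{4}$$

## 3. Lower bounds in the complete observation case

### 3.1. Arbitrary designs

**Theorem 1.** *Let $a_1>0$ and $a_2>1$. There are $M_0$, $n_0$ and $c_1>0$, depending only on $a$ and $\sigma$, such that the following holds for $M\ge M_0$ and $n\ge n_0$. For every fixed ($\nu=3$) or sequential ($\nu=2$) design, and every estimator $\tilde p$ based on $(Z_{t_i})_{i\le n}$,*

$$\sup_{\Sigma(a,M)}\mathbb E\|\tilde p-p\|^2\ge c_1\psi_n.$$

The proof uses only the potential $D(x)=x^2/2$ and dampings that are uniformly close to 1 and equal to 1 outside a fixed compact set. The loss may be restricted to that set.

**Remark 1.** The rate has the following informal explanation. Consider a ripple in $p$ of amplitude $A$, with wavelengths $\ell$ in position and $h$ in velocity, located at speeds of order $r$. The particle crosses it with frequency $\lambda=r/\ell$. If $\lambda\gg h^{-2}$, the force sustaining the ripple changes the velocity by $Ah$ in time $1/\lambda$, while the noise changes it by $\lambda^{-1/2}$. Two observations at lag $1/\lambda$ thus carry information $A^2h^2\lambda$, against $A^2$ for an independent draw.

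The ripple has $\lambda/h$ free coefficients, so $\lambda$ cancels and leaves the variance $1/(nh^3)$. Each dyadic frequency contributes to the loss and needs its own lag, which costs two logarithms. Each dyadic speed also contributes, which costs a third. Feedback removes the third by making more measurements when the particle is slow.

### 3.2. Regular grids and independent samples

**Theorem 2.** *Let $a_2>\max(1,2a_1)$, and let $M$ and $n$ be large enough.*

*(i) There is $\kappa=\kappa(a)>0$ with the following property. Fix $k\ge1$. If the gaps of a design belong to a deterministic set of $k$ numbers, which may depend on $n$, then every estimator based on complete observations satisfies*

$$\sup_{\Sigma(a,M)}\mathbb E\|\tilde p-p\|^2\ge C^{-1}n^{-2a_2/(2a_2+3+\kappa_k)},\qquad\kappa_k=\frac\kappa{2k+2}.$$

*(ii) If $a_1\ge1$, every estimator based on $n$ independent draws from $p$ has maximal risk at least $C^{-1}n^{-\bar a/(\bar a+1)}$ over $\Sigma(a,M)$.*

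By (i) with $k=1$, every regular grid loses a power of $n$ against (2). We do not claim that $\kappa_k$ is sharp. Part (ii) shows that, for $a_1\geq 1$, the gain over independent data takes place within the same class of densities.

## 4. Estimation in the partial observation case

### 4.1. The design

Let $\tau=n^{-8}$. A *reading* at time $s$ uses two positions and returns

$$\bar Z_s=(X_s,\bar Y_s),\qquad\bar Y_s=(X_{s+\tau}-X_s)/\tau.$$

This relies on noiseless measurements, and we have not optimized $\tau$. Put

$$m(r)=1\quad\text{(fixed version)},\qquad m(r)=\lceil r^{-1/2}\wedge\Lambda\rceil\quad\text{(sequential version)}.$$

Let $J=\lceil3\log_2n\rceil$ and $\mathcal T=\{2^{-j}:0\le j\le J\}$. Let $N$ be the largest multiple of $J+1$ not exceeding $c_0n$, and set $s_i=2i\Lambda^2$.

- For $0\le i<N$, burst $i$ is assigned a lag $t\in\mathcal T$, each lag being used equally often. It consists of the readings at times $s_i+lt$ for $0\le l\le\mu_i$, where $\mu_i=m(|\bar Y_{s_i}|/3)$.
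- For $N\le i<2N$, a single reading is taken at time $s_i$.

In the fixed version, $c_0=1/6$. In the sequential version, $c_0$ is a small constant depending on $M$ and $\sigma$. If more than $n$ positions would be needed, we stop and return the estimator 0.

### 4.2. The estimator

Fix $a^*>1$. Let $K$ be smooth and supported in $[1,2]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j\le a^*$. Let $\mathcal H$ be the set of dyadic numbers in $[n^{-1/3},n^{-1/(2a^*+4)}]$. For $h\in\mathcal H$ and $y\ne0$, put

$$k_y(v)=\frac1hK\Big(\frac{\operatorname{sgn}(y)(v-y)}h\Big),\qquad r_y=|y|+h.$$

This kernel avoids zero velocity, since $r_y\le|v|\le2r_y$ on its support. The Fourier transform in $x$ of $p_h(x,y)=\int k_y(v)p(x,v)\,dv$ is

$$\Phi_h(\xi,y)=\mathbb E\big[e^{\mathrm i\xi X_0}k_y(Y_0)\big].$$

Partition the $(\xi,y)$-plane into the cells

$$\mathcal A_0=\{h^2|\xi|r_y\le\tfrac12\},\qquad\mathcal A_t=\{\tfrac12<t|\xi|r_y\le1\},\quad t\le h^2\text{ dyadic}.$$

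For $(\xi,y)\in\mathcal A_t$, define

$$G(x,v)=\frac{e^{\mathrm i\xi x}k_y(v)}{e^{\mathrm it\xi v}-1},\qquad U\big((x,v),z'\big)=G(x+tv,v)-G(z').$$

On the support of $k_y$ we have $\frac12<t|\xi v|\le2$, so the denominator stays away from zero. Since $G(x+tv,v)-G(x,v)=e^{\mathrm i\xi x}k_y(v)$, stationarity gives

$$\mathbb E\,U(Z_0,Z_t)=\Phi_h(\xi,y).\tag{5}$$

Moreover, $U$ vanishes along free motion, which is why its variance is small.

On $\mathcal A_0$, let $\hat\Phi_h=N^{-1}\sum_{i<N}e^{\mathrm i\xi X_{s_i}}k_y(\bar Y_{s_i})$. On $\mathcal A_t$ with $t\in\mathcal T$, let $\hat\Phi_h$ be the average, over the bursts with lag $t$, of

$$\frac1{m(r_y)}\sum_{0\le l<m(r_y)\wedge\mu_i}U\big(\bar Z_{s_i+lt},\bar Z_{s_i+(l+1)t}\big).\tag{6}$$

On the remaining cells, let $\hat\Phi_h=0$. The estimator $\hat p_h$ is the inverse Fourier transform of $\hat\Phi_h$ in $\xi$.

### 4.3. Integrated quadratic risk

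**Proposition 1.** *Let $1<a_2\le a^*$. For large $n$, uniformly over $\Sigma(a,M)$ and $h\in\mathcal H$,*

$$\mathbb E\|\hat p_h-p\|^2\le C\Big(h^{2a_2}+\frac{\log^\nu n}{nh^3}\Big),$$

*where $\nu=3$ for the fixed version and $\nu=2$ for the sequential version.*

The proof uses no smoothness in $x$.

### 4.4. Adaptive procedure

Let $\Pi$ be the orthogonal projection onto the functions with spectrum in $[-n^4,n^4]\times[-n,n]$. We use two families of candidates:

- the functions $\Pi\hat p_h$, for $h\in\mathcal H$;
- the sinc-kernel estimators based on $(\bar Z_{s_i})_{i<N}$, with dyadic frequency cut-offs $1/b_1,1/b_2\in[1,n]$.

Let $(\phi_j)$ be an orthonormal basis of their linear span. Following the linear aggregation method of Rigollet and Tsybakov [2007], put

$$\hat p=\sum_j\Big(\frac1N\sum_{N\le i<2N}\phi_j(\bar Z_{s_i})\Big)\phi_j.$$

This estimator uses at most $n$ positions. Neither it nor the design depends on $a$.

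**Theorem 3.** *Let $a_1>0$ and $1<a_2\le a^*$. For large $n$,*

$$\sup_{\Sigma(a,M)}\mathbb E\|\hat p-p\|^2\le C\psi_n,$$

*where $\nu=3$ for the fixed version and $\nu=2$ for the sequential version. Hence, for $M\ge M_0$, (2) is the minimax rate for both complete and partial observations.*

## 5. Proofs

Throughout, $n$ is large. In Sections 5.1–5.5 we multiply $Z$ by a constant so that $\sigma=\sqrt2$.

### 5.1. A family of systems

The reference system has force $-x-y$. Its stationary density $p_0$ is standard Gaussian. Its generator and drift matrix are

$$L=y\partial_x-(x+y)\partial_y+\partial_y^2,\qquad\Xi=\begin{pmatrix}0&1\\-1&-1\end{pmatrix}.$$

Fix $\kappa>0$ with $8\kappa<\min(1,a_2-1)$. If $a_2>2a_1$, require also $(2+4\kappa)a_1<a_2$. Let $h$ be dyadic with $\log(1/h)\asymp\Lambda$, and let $0<\varepsilon\le h^{a_2}$.

A *block* is a dyadic pair $B=(\lambda,r)$ with $1\le\lambda\le h^{-2-3\kappa}$ and $h^\kappa\le r\le1$. There are $O(\Lambda^2)$ blocks. To each we attach

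$$\ell=r/\lambda\in[h^{5/2},1],\qquad A=\varepsilon/\sqrt r,\qquad d_B=\lambda/h.$$

Let $\Psi$ be a real Meyer wavelet in the Schwartz class. Its periodized dyadic dilates and translates are orthogonal on $[0,1]$ (Daubechies [1992], Section 9.3). Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(x+j)^2=1$. Then the functions

$$\Psi_{\ell,k}(x)=\chi(x)\sum_{j\in\mathbb Z}\Psi\big((x+j)/\ell-k\big),\qquad0\le k<1/\ell,$$

are orthogonal on $\mathbb R$ for distinct $(\ell,k)$ and have squared norm $\ell$. They also satisfy $\sum_k|\Psi_{\ell,k}^{(i)}|\le C_i\ell^{-i}$.

Take $\varphi\in C_c^\infty(0,1)$ with $\int(\varphi^{(8)})^2=1$. For coefficients $\theta_{B,k,l}\in\{-1,0,1\}$, put

$$w_B(x,y)=\sum_{0\le k<1/\ell}\ \sum_{r/h\le l<2r/h}\theta_{B,k,l}\,\Psi_{\ell,k}(x)\,\varphi(y/h-l),$$

$$q_B^{[i]}=Ah^8\partial_y^{8-i}w_B\quad(i=0,1,2),\qquad q_B=q_B^{[0]}.$$

The function $w_B$ is supported in $[-1,1]\times[r,2r]$, and $|(\ell\partial_x)^i(h\partial_y)^jw_B|\le C_{ij}$. We have $q_B=\sum_{k,l}\theta_{B,k,l}e_{B,k,l}$, a sum of $d_B$ terms, where

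$$e_{B,k,l}=A\,\Psi_{\ell,k}(x)\,\varphi^{(8)}(y/h-l),\qquad\|e_{B,k,l}\|^2=\varepsilon^2/d_B.$$

These functions are orthogonal, also across blocks.

Given a set $\mathcal B$ of blocks, define

$$j_B=\partial_yq_B+(x+y)q_B-y\,\partial_xq_B^{[1]}+\partial_xq_B^{[2]},$$

$$p_\theta=p_0+\sum_{B\in\mathcal B}q_B,\qquad g_\theta=\frac1{p_\theta}\sum_{B\in\mathcal B}j_B,\qquad g_B=\frac{j_B}{p_0}.$$

System $\theta$ has potential $x^2/2$ and damping $1-g_\theta/y$, so its force is $-x-y+g_\theta$. We denote its transition kernel by $P_t^\theta$, and that of the reference system by $P^0_t$.

By construction,

$$\|q_B\|_\infty\le CA,\qquad\|j_B\|_\infty\le CA(h^{-1}+h\lambda).\tag{7}$$

We have $\varepsilon\le h^{1+8\kappa}$ and $\sum_Bg_B-g_\theta=g_\theta(p_\theta-p_0)/p_0$. Therefore

$$\|p_\theta-p_0\|_\infty\le\varepsilon h^{-\kappa},\qquad\|g_\theta\|_\infty\le h^{4\kappa},\qquad\Big\|g_\theta-\sum_Bg_B\Big\|_\infty\le C\varepsilon h^{3\kappa}.\tag{8}$$

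In particular, $p_0/2\le p_\theta\le2p_0$, and the damping is smooth and within $h^{3\kappa}$ of 1.

**Lemma 1.** *System $\theta$ has stationary density $p_\theta$, and*

$$\|P_t^\theta(z,\cdot)-p_\theta\|_{TV}\le Ce^{-t/C}(1+|z|).\tag{9}$$

*It belongs to $\Sigma(a,M_0)$, for a constant $M_0(a)$, provided that*

$$\varepsilon^2|\mathcal B|\le h^{2a_2},\qquad\varepsilon\sum_{B\in\mathcal B}\ell^{-a_1}\le1.\tag{10}$$

*Proof.* Each $q_B$ has integral zero, and $\partial_yj_B=L^*q_B$. Thus $p_\theta$ is a probability density satisfying $L^*p_\theta-\partial_y(g_\theta p_\theta)=0$. The coefficients are Lipschitz, so the martingale problem is well posed. In that case a probability solution of the stationary Fokker–Planck equation is invariant (Echeverría's theorem; Ethier and Kurtz [1986], Theorem 4.9.17).

Let $\|\mu\|_*=\int(1+|z|)\,d|\mu|$. The reference kernel is Gaussian, with mean $e^{t\Xi}z$ and covariance $I-e^{t\Xi}e^{t\Xi^\top}$. Hence there is a fixed $T$ such that $\|P_T^0(z,\cdot)-p_0\|_*\le\frac14(1+|z|)$ for all $z$. Girsanov's theorem and the Cauchy–Schwarz inequality give

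$$\|P_T^\theta(z,\cdot)-P_T^0(z,\cdot)\|_*\le C\|g_\theta\|_\infty(1+|z|)\le\tfrac14(1+|z|).$$

So $P_T^\theta$ contracts measures of total mass zero by a factor $1/2$ in $\|\cdot\|_*$. This proves (9), and integration against $p_\theta$ gives (A1). The inequality $p_\theta\le2p_0$ gives (A2) and the bound on $\|p_\theta\|_\infty$.

Suppose that the derivatives of a function in one variable satisfy $\|\partial^jf\|\le Ss^{-j}$ for $j\le\lfloor a_i\rfloor+1$. Then $f$ satisfies the inequality of (A3) in that variable with constant $2Ss^{-a_i}$. Orthogonality gives $\|\partial_y^j\sum_Bq_B\|\le C\varepsilon|\mathcal B|^{1/2}h^{-j}$. The uniform bounds on $w_B$ and the size of its support give $\|\partial_x^jq_B\|\le C\varepsilon\ell^{-j}$. Thus (10) implies (A3). □

### 5.2. The score of one transition

In this section and the next, $Z$ is the reference process started at $z_0=(x_0,y_0)$, and $0<t\le\Lambda^2$. We write $\|\cdot\|_{L^k}$ for moments, and set

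$$\mathcal S_t(f)=\mathbb E\Big[\int_0^tf(Z_s)\,dW_s\ \Big|\ Z_t\Big],\qquad\omega(u)=\min(u,1/u).$$

**Lemma 2.** *Uniformly in $z_0$, $t$, $\theta$ and $B$,*

$$\|\mathcal S_t(g_B)\|_{L^4}^2\le CA^2\big(1+h^2\lambda\,\omega(\lambda t)\mathbf 1_{|y_0|\le3r}\big).$$

*Proof.* **Step 1: a Gaussian formula.** Put

$$\rho(s)=\sqrt2\,e^{s\Xi}(0,1)^\top,\qquad\Gamma_t=\int_0^t\rho(s)\rho(s)^\top ds,\qquad\mathbf n(s)=\Gamma_t^{-1/2}\rho(t-s).$$

The vector $\zeta=\Gamma_t^{-1/2}(Z_t-e^{t\Xi}z_0)=\int_0^t\mathbf n\,dW$ is standard Gaussian. For a test function $\phi$ and an adapted square-integrable process $V$, the martingale representation of $\phi(\zeta)$ gives

$$\mathbb E\Big[\phi(\zeta)\int_0^tV_s\,dW_s\Big]=\int_0^t\mathbb E\big[V_s\nabla\phi(\zeta)\cdot\mathbf n(s)\big]\,ds.\tag{11}$$

Take $V_s=\vartheta(s)f(Z_s)$, with $\vartheta$ bounded and deterministic and $f\in C_c^\infty$. Gaussian integration by parts in $\zeta$ yields

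$$\mathbb E\Big[\int_0^t\vartheta f(Z_s)\,dW_s\ \Big|\ Z_t\Big]=\int_0^t\vartheta\ \mathbb E\big[\big((\zeta\cdot\mathbf n)f-\alpha\,\partial_xf-\gamma\,\partial_yf\big)(Z_s)\ \big|\ Z_t\big]\,ds,\tag{12}$$

where

$$(\alpha(s),\gamma(s))^\top=\operatorname{Cov}(Z_s,\zeta)\,\mathbf n(s)=\int_0^s\rho(s-v)\,\big(\mathbf n(v)\cdot\mathbf n(s)\big)\,dv.$$

Let $\bar t=t\wedge1$ and $u(s)=\min(s,t-s,1)$. The function $\rho_1(s)$ is a constant multiple of $e^{-s/2}\sin(\sqrt3s/2)$, and $\rho_2=\rho_1'$. Hence $\Gamma_t\asymp\operatorname{diag}(\bar t^{\,3},\bar t)$ as quadratic forms, $|\rho_1|\le C\bar t$ on $[0,t]$, and

$$|\mathbf n(s)|+\bar t\,|\mathbf n'(s)|\le C\bar t^{-1/2}e^{-(t-s)/2}.$$

Inserting these bounds in the integral defining $(\alpha,\gamma)$ and in its derivative gives

$$|\alpha|+|\alpha'|+|\gamma|\le C,\qquad|\gamma'(s)|\le C\bar t^{-1}e^{-(t-s)/2}.$$

Moreover, $\alpha(0)=0$. At $s=t$ the vector $(\alpha,\gamma)^\top$ equals $\rho(0)$, so $\alpha(t)=0$ as well. Writing $[\vartheta]=\sup|\vartheta|+\int_0^t|\vartheta'|$, we conclude that

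$$[\mathbf n]\le C\bar t^{-1/2},\qquad[\gamma]\le C,\qquad|\alpha(s)|\le Cu(s).\tag{13}$$

**Step 2: averaging in velocity.** A *wave of size $S$* is a finite sum of terms

$$S'\,\mathsf m(z)\,(\ell\partial_x)^i(h\partial_y)^jw_B(z),\qquad|S'|\le S,\quad j\ge6.$$

The number of terms, the indices and the smooth multipliers $\mathsf m$ do not depend on $n$. If $f$ is a wave of size $S$, then $\partial_xf$ and $\partial_yf$ are waves of sizes $S/\ell$ and $S/h$.

Given $X_s$ and $Z_t$, the variable $Y_s$ is Gaussian with inverse variance

$$(\Gamma_s^{-1})_{22}+\tfrac12\rho(t-s)^\top\Gamma_{t-s}^{-1}\rho(t-s)\le C/u(s).$$

Let $f$ be a wave of size $S$. The trivial bound and six integrations by parts in $y$ give

$$\big|\mathbb E[f(Z_s)\mid Z_t]\big|\le CS\min\big(1,h^2/u(s)\big)^3.$$

Since $t\le h^{-2}$, it follows that

$$\int_0^t\big|\mathbb E[f(Z_s)\mid Z_t]\big|\,ds\le CS(t\wedge h^2),\qquad\int_0^tu(s)\big|\mathbb E[f(Z_s)\mid Z_t]\big|\,ds\le CSh^4.\tag{14}$$

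Insert (13) and (14) in (12). As $\bar t^{-1/2}(t\wedge h^2)\le h$ and $h^4/\ell\le h$, we obtain

$$\Big|\mathbb E\Big[\int_0^t\vartheta f(Z_s)\,dW_s\ \Big|\ Z_t\Big]\Big|\le CSh\,\sup|\vartheta|\,(1+|\zeta|).\tag{15}$$

**Step 3: averaging along the motion.** For $\vartheta\in C^1$, Itô's formula gives

$$\begin{aligned}\int_0^t\vartheta\,(y\partial_xf)(Z_s)\,ds={}&\vartheta(t)f(Z_t)-\vartheta(0)f(z_0)-\int_0^t\vartheta'f(Z_s)\,ds\\&-\int_0^t\vartheta\big(\partial_y^2f-(x+y)\partial_yf\big)(Z_s)\,ds-\sqrt2\int_0^t\vartheta\,\partial_yf(Z_s)\,dW_s.\end{aligned}$$

If $f$ has size $S$, the last two integrands involve waves of sizes $S/h^2$ and $S/h$. By (14) and (15),

$$\Big|\mathbb E\Big[\int_0^t\vartheta\,(y\partial_xf)(Z_s)\,ds\ \Big|\ Z_t\Big]\Big|\le CS\,[\vartheta]\,(1+|\zeta|).\tag{16}$$

**Step 4: conclusion.** Let $H=-q_B^{[1]}/p_0$, a wave of size $Ah$. The function $g_B-y\partial_xH$ is a wave of size $A/h$, because $h^2/\ell\le1/h$. By (15), it contributes at most $CA$ to $\|\mathcal S_t(g_B)\|_{L^4}$.

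Apply (12) to $f=y\partial_xH$ and $\vartheta=1$. Its three terms are bounded as follows.

- The term with $\mathbf n$ is at most $CAh\,\bar t^{-1/2}(1+|\zeta|)^2$, by (16).
- The term with $\alpha$ is at most $CAh^5/\ell^2\le CA$, by (14).
- For the term with $\gamma$, write $\partial_yf=y\partial_x(\partial_yH)+\partial_xH$. By (16) and (14), it is at most $CA(1+|\zeta|)+CAh^3/\ell$, and $h^3\le\ell$.

Thus

$$\|\mathcal S_t(y\partial_xH)\|_{L^4}\le CA(1+h/\sqrt t).\tag{17}$$

On the other hand, $|y\partial_xH|\le CAh\lambda$. The Burkholder–Davis–Gundy (BDG) inequality gives

$$\|\mathcal S_t(y\partial_xH)\|_{L^4}\le CAh\lambda\sqrt t\ \sup_{s\le t}\mathbb P(Z_s\in\operatorname{supp}w_B)^{1/4}.\tag{18}$$

Since $\lambda\omega(\lambda t)=\min(\lambda^2t,1/t)$, these two bounds prove the lemma when $|y_0|\le3r$. When $t\ge h^2$, (17) alone suffices.

It remains to treat $|y_0|>3r$ and $t<h^2$. If $s\le t$ and $Z_s\in\operatorname{supp}w_B$, then

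$$h^\kappa\le r\le|z_0-Z_s|\le C\big(s+|Z_s-e^{s\Xi}z_0|\big).$$

The vector $Z_s-e^{s\Xi}z_0$ is centred Gaussian with covariance $O(h^2)$. This event therefore has probability at most $Ce^{-1/(Ch)}$, and (18) is at most $CA$. □

### 5.3. The information in one transition

Let $\theta^B$ be obtained from $\theta$ by setting the coefficients of block $B$ to zero.

**Lemma 3.** *For all $z_0$ and $0<t\le\Lambda^2$,*

$$\mathrm{KL}\big(P_t^\theta(z_0,\cdot)\,\|\,P_t^{\theta^B}(z_0,\cdot)\big)\le\frac{C\varepsilon^2}r\big(1+h^2\lambda\,\omega(\lambda t)\mathbf 1_{|y_0|\le3r}\big).$$

*Proof.* Let $\mathcal E_t=1+2^{-1/2}\int_0^t\mathcal E_sg_\theta(Z_s)\,dW_s$ be the Girsanov density. Then $R_t^\theta=\mathbb E[\mathcal E_t\mid Z_t]$ is the likelihood ratio of $P_t^\theta(z_0,\cdot)$ to $P_t^0(z_0,\cdot)$. By (8), $t\|g_\theta\|_\infty^2\le1$. Jensen's inequality therefore gives $\|R_t^\theta\|_{L^4}+\|1/R_t^\theta\|_{L^2}\le C$.

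The conditional expectation of $\nabla\phi(\zeta)$ given the past at time $s$ is a function of $Z_s$. So the right side of (11) is unchanged if $V_s$ is replaced by $\mathbb E[V_s\mid Z_s]$. Taking $V_s=\mathcal E_sg_\theta(Z_s)$, we get

$$\sqrt2\,(R_t^\theta-1)=\mathcal S_t(g_\theta)+\mathbb E\Big[\int_0^t(R_s^\theta-1)g_\theta(Z_s)\,dW_s\ \Big|\ Z_t\Big].\tag{19}$$

By (8) and BDG, $\|\mathcal S_t(g_\theta)-\sum_B\mathcal S_t(g_B)\|_{L^4}\le C\Lambda\varepsilon h^{3\kappa}\le\varepsilon$. Lemma 2 then gives

$$\|\mathcal S_t(g_\theta)\|_{L^4}\le C\Lambda^2\varepsilon h^{-2\kappa}\le\varepsilon h^{-3\kappa}.$$

Let $R^*=\sup_{t\le\Lambda^2}\|R_t^\theta-1\|_{L^4}$, which is finite. The last term of (19) has $L^4$ norm at most $C\Lambda h^{4\kappa}R^*$. Hence $R^*\le\varepsilon h^{-3\kappa}$, and that term has norm at most $C\Lambda\varepsilon h^\kappa\le\varepsilon$.

The same bounds hold for $\theta^B$. Subtracting the two expansions gives

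$$\|R_t^\theta-R_t^{\theta^B}\|_{L^4}\le\|\mathcal S_t(g_B)\|_{L^4}+4\varepsilon.$$

The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $\|R_t^\theta-R_t^{\theta^B}\|_{L^4}^2\,\|1/R_t^{\theta^B}\|_{L^2}$. We conclude by Lemma 2, since $\varepsilon^2\le A^2=\varepsilon^2/r$. □

### 5.4. Proof of Theorem 1

• **Long gaps.** Fix a design. Let $\mathbb Q_\theta$ be the law of a modified experiment in which, after each gap longer than $\Lambda^2$, the next observation is drawn afresh from $p_\theta$.

The matrices $e^{t\Xi}$ are contractions and decay exponentially. In the true experiment, it follows that $\mathbb E|Z_{t_{i+1}}|\le\mathbb E|Z_{t_i}|+C$. By (9) and stepwise coupling, the two experiments are at total variation distance at most $Cn^2e^{-\Lambda^2/C}\le1/20$.

• **Information in a block.** Let the coefficients of $\theta$ be independent uniform signs. With expectations under this prior and $\mathbb Q_\theta$, define

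$$I_B=\mathbb E\,\mathrm{KL}(\mathbb Q_\theta\|\mathbb Q_{\theta^B}),\qquad n_B=\frac1r\sum_{i<n}\mathbb E\big[\omega(\lambda\Delta_i)\mathbf 1_{|Y_{t_i}|\le3r}\big].$$

Each draw from the stationary law contributes $\mathrm{KL}(p_\theta\|p_{\theta^B})\le C\|q_B\|^2=C\varepsilon^2$. The gaps are the same functions of the past under both laws. So the chain rule and Lemma 3 give

$$\frac{I_B}{d_B}\le C\varepsilon^2\Big(\frac{nh}{r\lambda}+h^3n_B\Big).\tag{20}$$

• **An Assouad-type argument in each block.** Call $B$ *hard* if $I_B\le d_B/8$. By independence of the signs, the sum of the mutual informations between the data and the individual signs of $B$ is at most the conditional mutual information between the data and the whole block, given the other blocks. The latter is at most $I_B$.

By Pinsker's inequality, a sign that has mutual information $I$ with the data is guessed wrongly with probability at least $\frac12-\sqrt{I/2}$. In a hard block, the average error probability is therefore at least $1/4$ under $\mathbb Q_\theta$, and at least $1/5$ in the true experiment.

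Guess $\theta_{B,k,l}$ by the sign of $\langle\tilde p-p_0,e_{B,k,l}\rangle$. By Bessel's inequality, each error contributes at least $\varepsilon^2/d_B$ to the loss. Hence, under (10),

$$\sup_{\Sigma(a,M)}\mathbb E\|\tilde p-p\|^2\ge\frac{\varepsilon^2}5\,\#\{\text{hard blocks}\}.\tag{21}$$

Below, $\eta\in(0,1)$ is a small constant, on which the constants $C$ do not depend.

• **The case $a_2\le2a_1$.** Take $h\asymp n^{-1/(2a_2+1+a_2/a_1)}$ and $\varepsilon^2=\eta h^{2a_2}$. Use a single block, with $r=1$ and $\lambda$ the largest dyadic number not exceeding $h^{-a_2/a_1}$. Condition (10) holds.

Since $\lambda\le h^{-2}$ and $n_B\le n$, the right side of (20) is at most $C\varepsilon^2nh/\lambda\le C\eta$. The block is therefore hard for small $\eta$, and (21) gives a risk of order $h^{2a_2}\asymp n^{-\bar a/(\bar a+1)}$.

• **The case $a_2>2a_1$.** Take $h\asymp(\Lambda^\nu/n)^{1/(2a_2+3)}$, and use all dyadic $\lambda\in[h^{-2-2\kappa},h^{-2-3\kappa}]$. For sequential designs, use only $r=1$. For fixed designs, use all dyadic $r\in[h^\kappa,1]$. In both cases $|\mathcal B|\asymp\Lambda^{\nu-1}$. Set

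$$\varepsilon^2=\frac{\eta h^{2a_2}}{|\mathcal B|}\asymp\frac{\eta\Lambda}{nh^3}.$$

Condition (10) holds because $\ell\ge h^{2+4\kappa}$ and $(2+4\kappa)a_1<a_2$.

For every $\Delta>0$, the sum of $\omega(\lambda\Delta)$ over dyadic $\lambda$ is at most 4. Consequently, for each $r$ in use,

$$\sum_\lambda n_{(\lambda,r)}\le Cn.$$

For $r=1$ this is immediate. For a fixed design, it holds because every observation has law $p_\theta$, so that $\mathbb P(|Y_{t_i}|\le3r)\le Cr$.

Thus at least half of the blocks satisfy $n_B\le Cn/\Lambda$. For these blocks, the right side of (20) is at most $C\eta(\Lambda h^\kappa+1)$, so they are hard for small $\eta$. By (21), the risk is at least $\eta h^{2a_2}/10\asymp\psi_n$. □

### 5.5. Proof of Theorem 2

(i) Take $h\asymp n^{-1/(2a_2+3+\kappa_k)}$ and $\varepsilon^2=\eta h^{2a_2}$. Divide $[h^{-2-2\kappa},h^{-2-3\kappa}]$ into $k+1$ intervals of equal logarithmic length. The interior of one of them contains no reciprocal of an allowed gap. Let $\lambda$ be a dyadic number within a factor 2 of its geometric midpoint. Then $\omega(\lambda\Delta_i)\le2h^{\kappa_k}$ for all $i$.

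Use the single block $(\lambda,1)$. Condition (10) holds, and the right side of (20) is at most $C\varepsilon^2nh^{3+\kappa_k}\le C\eta$. The claim follows from (21).

(ii) Choose $h$, $\varepsilon$, $\lambda$ and $r=1$ by the formulas used above for $a_2\le2a_1$. Now $\lambda$ may exceed $h^{-2-3\kappa}$. In Lemma 1, that restriction served only to make $g_\theta$ small. Since $a_1\ge1$, we have $\varepsilon\lambda\le1$, and (7) gives $\|g_\theta\|_\infty\le C(\varepsilon/h+h)\to0$. Lemma 1 therefore still applies.

For independent observations, $I_B\le Cn\varepsilon^2\le C\eta d_B$. The argument leading to (21) gives the claim. □

### 5.6. Proof of Proposition 1

• **Reductions.** All the estimators have norm bounded by a power of $n$. We may thus ignore events, and changes of law in total variation, of size $O(n^{-k})$ for every $k$. We make four reductions.

*Independence.* The segments $(Z_{s_i+u})_{0\le u\le\Lambda^2}$ contain all the measurements. Their joint law is within $2N\beta(\Lambda^2)$ of the product law. By (A1), we may treat them as independent.

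*Budget.* If $|\bar Y_{s_i}-Y_{s_i}|\le\Lambda^{-2}$, then $|Y_{s_i}|\le4\max(|\bar Y_{s_i}|/3,\Lambda^{-2})$, so $\mu_i\le1+2|Y_{s_i}|^{-1/2}$. In all cases $\mu_i\le\Lambda+1$. By (3) and (4), $\mathbb E\mu_i\le C$. For small $c_0$, Hoeffding's inequality shows that the budget is exceeded with probability at most $e^{-n/(C\Lambda^2)}$.

*Truncation.* The lags used by $\hat p_h$ satisfy $t\le h^2$, which is at most a negative power of $n$. By (3), we may assume that $Y$ oscillates by at most $\Lambda^{-2}$ on each of the corresponding intervals $[s_i,s_i+(\Lambda+2)t]$.

Suppose that a term $U(\bar Z_{s_i+lt},\bar Z_{s_i+(l+1)t})$ with $l<m(r_y)$ is nonzero. One of its two velocities lies in the support of $k_y$, so

$$|\bar Y_{s_i}|\le2r_y+\Lambda^{-2}\le3(r_y\vee\Lambda^{-2}).$$

Therefore $\mu_i\ge m(r_y\vee\Lambda^{-2})=m(r_y)$. We may thus delete "$\wedge\,\mu_i$" from (6).

*Velocities.* For $(\xi,y)\in\mathcal A_t$ and $0\le u\le t$, put $G_u(x,v)=G(x+(t-u)v,v)$. Since $t|\xi|\le1/h$,

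$$|\partial_v^jG_u|\le Ch^{-1-j}\,\mathbf 1_{v\in\operatorname{supp}k_y},\qquad j=0,1,2.\tag{22}$$

For fixed $v$, the values of $y$ with $v\in\operatorname{supp}k_y$ lie in an interval of length $h$, and they satisfy $r_y\ge(|v|\vee h)/2$. Hence

$$\operatorname{Leb}\{(\xi,y)\in\mathcal A_t:v\in\operatorname{supp}k_y\}\le\frac{2h}{t(|v|\vee h)}.\tag{23}$$

The same bound holds on $\mathcal A_0$, with $h^2$ in place of $t$.

By (22) and (23), the map $v\mapsto G_u(x,v)\in\mathbb L^2(\mathcal A_t)$ has squared Lipschitz constant at most $C/(th^4)\le Cn^5$ for $t\in\mathcal T$. The same is true of $v\mapsto e^{\mathrm i\xi x}k_y(v)\in\mathbb L^2(\mathcal A_0)$. By (3), $\mathbb E|\bar Y_s-Y_s|^2\le C\tau$. Replacing $\bar Z$ by $Z$ therefore changes $\hat\Phi_h$ by $O(\Lambda^3n^5\tau)=O(1/n)$ in mean squared norm.

• **Variance.** After these reductions, $\hat\Phi_h$ is unbiased on $\mathcal A_0$. By (4) and (23), its integrated variance there is at most $C\Lambda/(nh^3)$.

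On $\mathcal A_t$ with $t\in\mathcal T$, it is the average of $N/(J+1)$ independent copies of

$$V=\frac1{m(r_y)}\sum_{0\le l<m(r_y)}U(Z_{lt},Z_{(l+1)t}),$$

and $\mathbb EV=\Phi_h$ by (5). Since $(\partial_u+v\partial_x)G_u=0$, Itô's formula gives

$$U(Z_0,Z_t)=-\sigma\int_0^t\partial_vG_u(Z_u)\,dW_u-\int_0^t\Big(F\,\partial_vG_u+\frac{\sigma^2}2\partial_v^2G_u\Big)(Z_u)\,du.\tag{24}$$

The stochastic integrals over successive intervals are orthogonal. By (22), stationarity and Jensen's inequality,

$$\mathbb E|V|^2\le\frac{Ct}{h^4}\,\mathbb E\Big[\Big(\frac1{m(r_y)}+\frac t{h^2}+tF(Z_0)^2\Big)\mathbf 1_{Y_0\in\operatorname{supp}k_y}\Big].$$

On the event in the indicator, $m(r_y)\ge m(|Y_0|)$. Integrating with (23), and using (4) and (A2), we find

$$\int_{\mathcal A_t}\mathbb E|V|^2\le\frac C{h^3}\Big(\mathbb E\frac1{(|Y_0|\vee h)\,m(|Y_0|)}+\frac{\Lambda t}{h^2}\Big).$$

In the fixed version, the last expectation is at most $C\Lambda$. In the sequential version, $1/m(r)\le\sqrt r+1/\Lambda$, so it is at most $C$ by (4). In both cases it is at most $C\Lambda^{\nu-2}$.

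There are $O(\Lambda)$ lags, and the sum of $t/h^2$ over dyadic $t\le h^2$ is 2. The total integrated variance is thus at most

$$\frac{C\Lambda}n\cdot\frac{\Lambda^{\nu-1}+\Lambda}{h^3}\le\frac{C\Lambda^\nu}{nh^3}.$$

• **Bias.** On an omitted cell, take expectations in (24). The stochastic integral disappears, and the same computation gives $\int_{\mathcal A_t}|\Phi_h|^2\le C\Lambda th^{-5}$. The sum over dyadic $t<2^{-J}$ is at most $C\Lambda n^{-3}h^{-5}=O(1/n)$.

On each half-plane $\{\pm y>0\}$, the function $p_h$ coincides with the convolution of $p$, in the variable $y$, with a kernel whose moments of orders $1,\dots,\lfloor a_2\rfloor$ vanish. Taylor's formula, Minkowski's inequality and (A3) give $\|p_h-p\|\le Ch^{a_2}$, as in Tsybakov [2009], Proposition 1.5. Plancherel's theorem completes the proof. □

### 5.7. Proof of Theorem 3

As before, we may treat the segments as independent and ignore the budget. Every candidate has spectrum in $[-n^4,n^4]\times[-n,n]$. Viewed as an $\mathbb L^2$-valued function, the reproducing kernel of this space has squared Lipschitz constant $O(n^7)$ in the velocity. Replacing $\bar Z$ by $Z$ in the last $N$ readings, or in a sinc estimator, therefore costs $O(n^7\tau)=O(1/n)$ in mean squared norm.

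Condition on the first $N$ bursts. After this replacement, $\hat p$ is an unbiased estimator of the projection of $p$ onto the span of the candidates. This span has dimension $O(\Lambda^2)$, and each coefficient has variance at most $\|p\|_\infty/N$. Hence

$$\mathbb E\|\hat p-p\|^2\le C\min_{\text{candidates }\check p}\mathbb E\|\check p-p\|^2+\frac{C\Lambda^2}n.$$

The last term is $o(\psi_n)$.

Applied on dyadic frequency shells, (A3) shows that the part of $p$ with frequency above $R$ in the $j$-th variable has squared norm at most $CR^{-2a_j}$. A sinc estimator therefore has risk at most

$$C\Big(b_1^{2a_1}+b_2^{2a_2}+\frac1{nb_1b_2}\Big).$$

The choice $b_j\asymp n^{-\bar a/(2a_j(\bar a+1))}$ proves the theorem when $a_2\le2a_1$.

Finally, the frequencies of $\hat p_h$ in $x$ are at most $2^J/h\le n^4$, so $\Pi$ only truncates its frequencies in $y$. Thus

$$\|\Pi\hat p_h-p\|^2\le\|\hat p_h-p\|^2+Cn^{-2a_2}.$$

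For large $n$, the set $\mathcal H$ contains a bandwidth $h\asymp(\Lambda^\nu/n)^{1/(2a_2+3)}$. Proposition 1 with this bandwidth proves the theorem when $a_2>2a_1$. □
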